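\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Noi}{Noi}

\title{Minimax exponents for multivariate density registration on the torus when the barycenter and the deformations have different smoothness}
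\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a density $f$ on the torus of dimension $d\ge2$ from $n$ point clouds of size $p$. Each cloud is drawn from a deformation of $f$ by a random optimal transport map whose mean is the identity, so that $f$ is the population Wasserstein barycenter. The density is $\beta$-H\"older and bounded below, and the deformations have uniformly positive, $\alpha$-H\"older Jacobian matrices, with $\alpha,\beta>1$ not integers. For $n$ at most polynomial in $p$ and for sufficiently large H\"older balls, we determine the minimax risk in every $L^q$ norm up to a factor $p^{o(1)}$. If $\beta\le\alpha$, it is
\[
n^{-1/2}+(np)^{-\beta/(2\beta+d)}+p^{-\beta(\alpha+1)/(2\alpha+d)}.
\]
If $\beta>\alpha$, an explicit negative power of $np^k$ has to be added for each $k=2,\dots,\lceil\beta/\alpha\rceil$. These terms produce a cascade of phase transitions whose number tends to infinity with $\beta$. The upper bound rests on a Taylor expansion of the transport potentials, regularized jointly in all its frequencies. The lower bound uses populations that can only be told apart through $k$-tuples of points from the same cloud.
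\end{abstract}

\section{Introduction}

\subsection{Motivations}

In density registration one observes points $X_{i,1},\dots,X_{i,p}$ for each of $n$ subjects. The points of subject $i$ follow a density $\nu_i$, which is a randomly deformed copy of a common density $f$. Bigot, Cazelles and Papadakis \cite{BCP}, with flow cytometry in mind, proposed to recover $f$ by a regularized Wasserstein barycenter of the clouds. They bounded the distance to the regularized population barycenter and derived a data-driven choice of the regularization. This leaves a basic question: how accurately can the density $f$ itself be estimated?

For an ordinary mean of random densities, one pools all the points. A mean of smoothness $\beta$ is then estimated at the rate
\begin{equation}\label{eq:linear}
n^{-1/2}+(np)^{-\beta/(2\beta+d)},
\end{equation}
however rough the bounded individual densities are; see \cite{CY} for the analogous result on curves. A barycenter depends nonlinearly on the subjects, so the smoothness $\alpha$ of the deformations should matter too. Both orderings of $\alpha$ and $\beta$ are natural. Instrumental distortions are usually smoother than the features of $f$. On the other hand, a population mean is often smoother than the individuals.

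\subsection{Related works}

Wasserstein barycenters were introduced in \cite{AC}. The deformation model used here, and consistent estimators for it, are due to Panaretos and Zemel \cite{PZ,ZP}. Rates for fully observed measures are given in \cite{LPRS}, and general stability bounds in \cite{CDM}. Li, Zhu and Chen \cite{LZC} smooth each cloud before computing the barycenter. For densities of smoothness $s$ and $d\ge3$, they bound the $W_2$ error due to sampling within subjects by $p^{-(s+1)/(2s+d)}$. This bound does not decrease with $n$.

On the real line, the barycenter is a mean of quantile functions. Risk bounds were obtained in \cite{BGKL}. Recently, Bourarach, Heck and Patilea \cite{BHP} found the exact minimax $W_2$ rate, logarithms included, for a model with one smoothness index. They estimate an approximation of each quantile function without bias and then average over subjects. We follow the same principle, but no quantile representation is available for $d\ge2$.

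Several of our tools have a history. Bias reduction by Taylor expansion, with truncation over several frequencies at once, belongs to the theory of nonlinear functionals \cite{BM,RLTV}. We use independent batches as in \cite{KL}. The first-order expansion of the Monge--Amp\`ere equation was used statistically in \cite{MBNW2}. Multilinear forms of Grothendieck's theorem appear in \cite{BPV}, lower bounds by moment matching in \cite{LNS}, and regularity proofs through a translation parameter in \cite{An}.

\subsection{Contributions}

Theorem \ref{th:main} gives the minimax exponent on the torus for $d\ge2$, all non-integer $\alpha,\beta>1$, and all polynomial relations between $n$ and $p$. It assumes that $f$ is bounded below and that the deformations are uniformly monotone.

\subsubsection{Deformations smoother than the barycenter}

Let $\delta=p^{-(\alpha+1)/(2\alpha+d)}$. Up to logarithms, this is the rate for estimating one deformation when a smooth source density is known \cite{HR}. For $\beta\le\alpha$, the rate \eqref{eq:linear} holds, up to $p^{o(1)}$, until the pooled bandwidth $(np)^{-1/(2\beta+d)}$ reaches $\delta$. Finer details cannot be recovered in the worst case. The limit $\delta$ does not depend on $\beta$, although $f$ is unknown and each $\nu_i$ is only $\beta$-H\"older. To reach it, the estimator registers new subjects on the barycenter learned from earlier ones.

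\subsubsection{Deformations rougher than the barycenter}

For $\beta>\alpha$ another obstruction appears. Oscillations of the $\nu_i$ that are too fine to be estimated move the barycenter at coarser scales, through their moments of order $2,3,\dots$ The moment of order $k$ is seen only through the roughly $np^k$ tuples of $k$ points from one subject, and each order contributes its own rate. In particular, when $\beta\ge2\alpha$, the rate \eqref{eq:linear} fails by a power of $p$ as soon as its second term dominates the first by a power of $p$.

\subsection{Organization of the paper}

Section \ref{sec:model} states the main theorem. Section \ref{sec:pot} constructs regularized estimators of the transport potential of one subject. Section \ref{sec:upper} combines them into an estimator of $f$ and gives a data-driven version. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} lists some open questions. The lemmas are proved in the appendices.

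\section{Minimax rates for the barycenter density}\label{sec:model}

\subsection{Model and main result}

Let $\T^d=\R^d/\mathbb Z^d$. We identify a density with its measure, and $T_\#$ denotes push-forward by $T$. Let $\FF_r(L)$ be the set of probability densities $g\ge1/L$ on $\T^d$ with $\|g\|_{C^r}\le L$. Let $\UU_\alpha(L)$ be the set of periodic functions $u$ with $\int u=0$, $\|u\|_{C^{\alpha+2}}\le L$ and $I+D^2u\succeq L^{-1}I$.

\begin{defi}
The class $\PP_{\alpha,\beta}(L)$ consists of the laws $\P$ of random densities $\nu=(\id+\nabla u)_\#f$, where $f\in\FF_\beta(L)$ is deterministic and $u\in\UU_\alpha(L)$ is random with $\E u=0$. The densities $\nu_1,\dots,\nu_n$ are iid with law $\P$ and are not observed. Given them, the observations $X_{i,j}\sim\nu_i$, $1\le j\le p$, are independent.
\end{defi}

Kantorovich duality gives $W_2^2(\mu,\nu)\ge W_2^2(f,\nu)-2\int u\,d(\mu-f)$ for every $\mu$. Hence $f$ minimizes $\E W_2^2(\cdot,\nu)$. It is the only minimizer because $\nu$ is absolutely continuous \cite{KP}.

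Put $K=\lceil\beta/\alpha\rceil$ and $\kappa_1=2\beta+d$. For $2\le k\le K$, put
\[
\kappa_k=2\beta+kd+(\beta-k\alpha)c_k,\qquad
c_k=\begin{cases}\dfrac{((k-1)d-4)_+}{k\alpha+2}&\text{if }k\alpha\le\beta,\\[3mm]
\dfrac{d-2}{\alpha+1}&\text{if }k\alpha>\beta.\end{cases}
\]
Finally, define
\begin{gather*}
\ell_0=p^{-1/(2\alpha+d)},\qquad \delta=\ell_0^{\alpha+1},\qquad h_k=(np^k)^{-1/\kappa_k},\\
h_*=\max(\delta,h_1,\dots,h_K),\qquad r_{n,p}=n^{-1/2}+h_*^\beta .
\end{gather*}

\begin{thm}\label{th:main}
Let $d\ge2$, let $\alpha,\beta>1$ be non-integers, and let $L\ge1$ and $\Gamma,\varepsilon,D>0$. The following holds for all sufficiently large $p$ and all $1\le n\le p^\Gamma$.
\begin{enumerate}
\item[(i)] There is an estimator $\hat f\in\FF_\beta(L)$ such that, under every $\P\in\PP_{\alpha,\beta}(L)$, one has $\|\hat f-f\|_\infty\le p^\varepsilon r_{n,p}$ with probability at least $1-p^{-D}$.
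\item[(ii)] If $L\ge L_0(d,\alpha,\beta)$, every estimator satisfies $\sup_{\P\in\PP_{\alpha,\beta}(L)}\E\|\hat f-f\|_1\ge p^{-\varepsilon}r_{n,p}$.
\end{enumerate}
Thus, for $L\ge L_0$ and $1\le q\le\infty$, the minimax $L^q$ risk is $p^{o(1)}r_{n,p}$, uniformly in $n\le p^\Gamma$.
\end{thm}

For $n=p^\gamma$ we have $r_{n,p}\asymp p^{-\rho(\gamma)}$, where
\[
\rho(\gamma)=\min\Big\{\frac\gamma2,\ \min_{1\le k\le K}\frac{\beta(\gamma+k)}{\kappa_k},\ \frac{\beta(\alpha+1)}{2\alpha+d}\Big\}.
\]
For instance, $d=30$, $\alpha=3/2$ and $\beta=9/2$ give
\[
\rho(\gamma)=\min\Big\{\frac\gamma2,\ \frac{15(\gamma+2)}{256},\ \frac{\gamma+3}{22},\ \frac{15}{44}\Big\},
\]
with transitions at $\gamma=30/113$, $54/37$ and $9/2$. The pooled rate never appears in this example. More generally, if $\beta\ge2\alpha$, then $\kappa_2\ge2\beta+2d$. So $(\gamma+2)/\kappa_2<(\gamma+1)/\kappa_1$ for all $\gamma>2\beta/d$, which is exactly the range where the second term of \eqref{eq:linear} dominates.

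The number of regimes is unbounded. Fix $\alpha$ and $d$ and let $\beta\to\infty$. The ratios $\beta/\kappa_k$ stay bounded below, uniformly in $k\le K$. Hence $\rho(\gamma)$ tends to $\min\{\gamma/2,\min_{k\ge2}(\gamma+k)/(2+c_k)\}$, with $c_k$ given by its first expression. This sequence $c_k$ is bounded and eventually strictly increasing, so the limit has infinitely many affine pieces. The number of pieces of $\rho$ therefore tends to infinity.

\subsection{Notation and analytic tools}

Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, $p$, $\P$ or the scales, and $p$ is taken large. Scales are rounded to powers of two when they define a partition or a frequency cutoff; this only changes constants.

Fix a smooth radial function $\chi$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. For dyadic $\ell\le1$, let $P_\ell$ be the Fourier multiplier $\chi(\ell\xi)$. For $\ell\le1/2$, let $Q_\ell=P_\ell-P_{2\ell}$. Let $\tilde Q_\ell$ be a smooth cutoff to a slightly larger annulus, with $\tilde Q_\ell Q_\ell=Q_\ell$. We use Bernstein's inequalities and the bound $\|g-P_\ell g\|_\infty\lesssim\ell^r\|g\|_{C^r}$ freely. We also use four known facts.

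\medskip\noindent\textbf{(R) Regularity} (\cite{CE}; \cite[Proposition 4 and Theorem 5]{MBNW}). Let $r>0$ be a non-integer and $\mu,\nu\in\FF_r(C)$. There is a unique periodic function $u_{\mu,\nu}$ of mean zero such that $|x|^2/2+u_{\mu,\nu}$ is convex and $(\id+\nabla u_{\mu,\nu})_\#\mu=\nu$. It belongs to $\UU_r(C')$, where $C'$ depends only on $d,r,C$.

\medskip
Fix $\eta_0>0$ with $1+\eta_0<\min(\alpha,\beta,2)$. Let $\GG=\FF_{1+\eta_0}(L')$. Here $L'$ is so large that $\GG$ contains all functions of integral one within a small fixed $C^{1+\eta_0}$ distance of some $(\id+\nabla u)_\#f$, with $u\in\UU_\alpha(L)$ and $f\in\FF_\beta(L)$. Let $\mathcal A$ be the set of symmetric matrix fields $A\succeq C^{-1}I$ with $\|A\|_{C^{1+\eta_0}}\le C$, for a large constant $C$. Write $L_A=\dv(A\nabla\,\cdot\,)$. Inverses of such operators act on functions of mean zero.

\medskip\noindent\textbf{(E) Elliptic estimates} (see \cite{GT}). For $0<\eta\le\eta_0$ and $1<q<\infty$, the following operators are bounded uniformly in $A\in\mathcal A$:
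\[
L_A^{-1}:C^\eta\to C^{2+\eta},\quad L_A^{-1}:L^q\to W^{2,q},\quad L_A^{-1}\dv:C^\eta\to C^{1+\eta},\quad L_A^{-1}\dv:L^q\to W^{1,q}.
\]

\noindent\textbf{(P) Piola's identity.} The rows of $\adj DS$ are divergence free when $S$ is a gradient. Let $S_t=\id+\nabla((1-t)v_0+tv_1)$. Differentiation in $t$ then gives
\begin{equation}\label{eq:piola}
g(S_1)\det DS_1-g(S_0)\det DS_0=L_A(v_1-v_0),\qquad A=\int_0^1g(S_t)\adj DS_t\,dt.
\end{equation}
This holds in the sense of distributions for $g\in C^1$ and $v_0,v_1\in C^2$. If $g$ is entire, $v_0$ and $v_1$ may be complex.

\medskip\noindent\textbf{(G) The little Grothendieck theorem} \cite[Section 5]{Pi}. If $B$ is a bounded operator from $C(\T^d)$ to a real Hilbert space, there is a probability measure $m$ with $\|B\xi\|^2\le\frac\pi2\|B\|^2\int\xi^2dm$ for all $\xi$.

\medskip
Consequently, if $B$ is a bounded $k$-linear map from $C(\T^d)^k$ to a Hilbert space and $\xi_1,\dots,\xi_k$ are independent random continuous functions, then
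\begin{equation}\label{eq:groth}
\E\|B[\xi_1,\dots,\xi_k]\|^2\le(\pi/2)^k\|B\|^2\prod_{i=1}^k\sup_x\E\xi_i(x)^2 .
\end{equation}
Indeed, (G) applied to the first argument bounds the $(k-1)$-linear map $B[\xi_1,\cdot\,]$. That map takes values in the Hilbert space of square-integrable functions of $\xi_1$, so one can iterate.

\section{Regularized estimators of transport potentials}\label{sec:pot}

\subsection{Bias and variance properties}

Fix $\varepsilon\in(0,1)$ and put $h_{\min}=p^\varepsilon\max(h_*,n^{-1/(2\beta)})$. A small H\"older exponent $\eta<\eta_0$ will be chosen last. We write $a\la b$ if $a\le Cp^{C'\eta}b$, where $C'$ does not depend on $\eta$. This notation absorbs powers of $\log p$.

In this section we consider one subject $\nu=(\id+\nabla u)_\#f$, with unknown $u\in\UU_\alpha(L)$ and $f\in\FF_\beta(L)$. We are given a dyadic $h\in[h_{\min},1]$ and a trigonometric polynomial $\mu\in\GG$ with frequencies $|\xi|\le1/h$, such that
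\begin{equation}\label{eq:mu}
\|\mu\|_{C^\beta}\lesssim1,\qquad\|\mu-f\|_\infty\lesssim h^{\beta-\eta}.
\end{equation}

\begin{thm}\label{th:pot}
There is $\varepsilon'\in(0,\varepsilon]$ such that the following holds for all sufficiently small $\eta$. For each $x\in\T^d$, one can construct from $\mu$, $h$ and $p$ independent observations of $\nu$ a statistic $Z(x)$ with
\[
|\E Z(x)-P_h\Delta u_{\mu,\nu}(x)|\la p^{-\varepsilon'}h^\beta,\qquad \E Z(x)^2\la n\,p^{-2\varepsilon'}h^{2\beta}.
\]
\end{thm}

The variance of $Z(x)$ may be very large. It only has to become small after averaging over subjects.

\subsection{Proof of Theorem \ref{th:pot}}

We expand $u_{\mu,\nu}$ in $\nu$ around a pilot estimator. For $w$ of mean zero, let
\[
\|w\|_Y=\|w\|_{C^\eta}+h^{-1}\|\nabla\Delta^{-1}w\|_{C^\eta}.
\]
The second term compares the displacement generated by $w$ with $h$. The operator $\tilde Q_\ell:C(\T^d)\to Y$ has norm $\lesssim\ell^{-\eta}\max(1,\ell/h)$. We measure the signal and the noise at scale $\ell$ by
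\[
b(\ell)=\min\{1,\max(\ell^\alpha,\ell^{\alpha+1}/h,\ell^\beta)\},\qquad
\sigma(\ell)=(p\ell^d)^{-1/2}\max(1,\ell/h).
\]
Put $\varepsilon_1=\min\{\varepsilon,1/(2\alpha+d)\}$. The next three lemmas are proved in Appendices \ref{app:pilot}, \ref{app:hol} and \ref{app:opt}.

\begin{lemma}\label{lem:pilot}
From $\mu$ and a fixed fraction of the observations, one can construct a function $g$ with the following properties, outside an event whose probability is smaller than any power of $1/p$. It belongs to $\GG$, and $w=\nu-g$ satisfies $\|w\|_Y\la p^{-\varepsilon_1}$ and
\[
\max(1,\ell/h)\|Q_\ell w\|_\infty\la b(\ell)\quad\text{for all dyadic }\ell\le1/2.
\]
\end{lemma}

\begin{lemma}\label{lem:hol}
Let $g\in\GG$. The function $F(w)=P_h\Delta u_{\mu,g+w}(x)$ extends holomorphically to a complex ball $\|w\|_Y<c$, where $c$ does not depend on $h,\mu,g,x$. On this ball $DF(w)[w']=\int\varphi_ww'$, where $w\mapsto\varphi_w\in W^{2,2}$ is holomorphic and
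\begin{equation}\label{eq:phi}
\|\varphi_w\|_{W^{1,1}}\la h^{-1},\qquad\|\varphi_w\|_{W^{2,1}}\la h^{-2},\qquad\|\varphi_w\|_{W^{2,2}}\lesssim h^{-2-d/2}.
\end{equation}
\end{lemma}

For a tuple of scales $(\ell_1,\dots,\ell_k)\in(0,1]^k$, set $\omega=\min(1,\min_i\ell_i/h)$ and
\[
\Sig=\omega^2\prod_{i=1}^kb(\ell_i),\qquad\Noi=\omega^{2+d/2}\prod_{i=1}^k\sigma(\ell_i).
\]

\begin{lemma}\label{lem:opt}
Let $h\in(h_*,1]$ be any real number. Every tuple with $\Sig\ge h^\beta$ has $\Noi<\sqrt n\,h^\beta$.
\end{lemma}

\paragraph{The estimator.} Let $k_0=\lceil(\beta+1)/\varepsilon_1\rceil$. We consider tuples of length at most $k_0$ with entries in $[p^{-\beta-1},1]$. The quantity
\[
\max\{\log_p(h^\beta/\Sig),\ \log_p(\sqrt n\,h^\beta/\Noi)\}
\]
is a continuous function of $\log_pn$, $\log_ph$ and the $\log_p\ell_i$, and does not otherwise depend on $p$. These variables range over a compact set on which $h\ge p^\varepsilon h_*$. By Lemma \ref{lem:opt} the function is positive there. Hence there is $\varepsilon'\in(0,\varepsilon]$, independent of $\eta$, such that
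\begin{equation}\label{eq:keep}
\Sig\ge p^{-\varepsilon'}h^\beta\quad\Longrightarrow\quad\Noi\le\sqrt n\,p^{-\varepsilon'}h^\beta.
\end{equation}
Say that an ordered tuple of dyadic scales in $[p^{-\beta-1},1/2]$ is \emph{kept} if it satisfies the left side of \eqref{eq:keep}. Since $b\le1$, every nonempty subtuple of a kept tuple is kept.

Split the observations into $k_0+1$ batches of size $\asymp p$, with empirical measures $\hat\nu_0,\dots,\hat\nu_{k_0}$. Construct $g$ from $\hat\nu_0$. If $g\notin\GG$, put $Z(x)=0$. Otherwise let $F_k=D^kF(0)/k!$ and put
\[
Z(x)=F(0)+\sum_{k=1}^{k_0}\ \sum_{(\ell_1,\dots,\ell_k)\text{ kept}}F_k[Q_{\ell_1}(\hat\nu_1-g),\dots,Q_{\ell_k}(\hat\nu_k-g)].
\]
The form $F_k$ is symmetric, and $F_k[w_1,\dots,w_k]=\int w_1\,\phi_k[w_2,\dots,w_k]$, where $\phi_k$ is the derivative of order $k-1$ of $\varphi_w/k!$ at $w=0$. By Cauchy's estimates, $\phi_k[w_2,\dots,w_k]$ satisfies \eqref{eq:phi} with an extra factor $\prod_{i\ge2}\|w_i\|_Y$. Also $|F(0)|\lesssim1$ by (R). In particular $|Z(x)|$ is always bounded by a fixed power of $p$, so the exceptional event of Lemma \ref{lem:pilot} is negligible. From now on we condition on a value of $\hat\nu_0$ outside this event.

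\paragraph{Bias.} The first bound in \eqref{eq:phi} gives $|DF(w)[w']|\la\|w'\|_Y$ throughout the ball. As $w=\nu-g$ is bounded in $C^{1+\eta_0}$, discarding its scales below $p^{-\beta-1}$ changes $F(w)$ by $\la p^{-\beta-1}$. The Taylor remainder after order $k_0$ is $\la p^{-\varepsilon_1k_0}\le p^{-\beta-1}$. Both errors are $\la h^\beta/p$, since $h\ge\delta\ge p^{-1/2}$.

For the remaining terms we use
\begin{equation}\label{eq:L1}
\|\tilde Q_\ell\phi_k[w_2,\dots,w_k]\|_1\la\min\{\ell/h,(\ell/h)^2\}\prod_{i\ge2}\|w_i\|_Y .
\end{equation}
Placing the finest scale first and applying Lemma \ref{lem:pilot}, we obtain
\begin{equation}\label{eq:sig}
|F_k[Q_{\ell_1}w,\dots,Q_{\ell_k}w]|\la\Sig .
\end{equation}
The kept terms are estimated without bias, because the batches are independent. There are $O((\log p)^{k_0})$ omitted terms, and each is $\la p^{-\varepsilon'}h^\beta$. This proves the bias bound.

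\paragraph{Second moment.} Write $Q_{\ell_i}(\hat\nu_i-g)=Q_{\ell_i}w+\xi_i$, where $\xi_i=Q_{\ell_i}(\hat\nu_i-\nu)$, and expand each kept term. The part with no $\xi_i$ is $\la1$ by \eqref{eq:sig}. In any other part, we may assume by symmetry that the random arguments are $\xi_1,\dots,\xi_j$ and that $\ell_1$ is the smallest of $\ell_1,\dots,\ell_j$.

Given the other arguments, $\int\xi_1\phi_k$ is a centered empirical mean, with second moment $\lesssim\|Q_{\ell_1}\phi_k\|_2^2/p$. We claim that
\[
p^{-1/2}\|Q_{\ell_1}\phi_k[w_2,\dots,w_k]\|_2\la\min(1,\ell_1/h)^{2+d/2}\,\sigma(\ell_1)\prod_{i\ge2}\|w_i\|_Y .
\]
For $\ell_1\le h$ this follows from the $W^{2,2}$ bound. For $\ell_1>h$ it follows from \eqref{eq:L1} and the inequality $\|Q_\ell\phi\|_2\lesssim\ell^{-d/2}\|\tilde Q_\ell\phi\|_1$.

Now apply \eqref{eq:groth} to the $L^2$-valued map
\[
(\xi_2,\dots,\xi_j)\mapsto Q_{\ell_1}\phi_k[\tilde Q_{\ell_2}\xi_2,\dots,\tilde Q_{\ell_j}\xi_j,Q_{\ell_{j+1}}w,\dots,Q_{\ell_k}w].
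\]
We have $\sup_y\E\xi_i(y)^2\lesssim(p\ell_i^d)^{-1}$ and $\|Q_{\ell_i}w\|_Y\la1$. The second moment of the part under consideration is therefore $\la\Noi(\ell_1,\dots,\ell_j)^2$. This subtuple is kept, so \eqref{eq:keep} applies. Summation gives $\E Z(x)^2\la1+np^{-2\varepsilon'}h^{2\beta}$. The second term is at least $1$ because $h\ge h_{\min}$. \qed

\section{Estimation of the barycenter and data-driven regularization}\label{sec:upper}

\subsection{Proof of Theorem \ref{th:main}(i)}

For $\mu\in\GG$, let $G(\mu)=\E\Delta u_{\mu,\nu}$ with $\nu\sim\P$. Then $G(f)=0$. Apply \eqref{eq:piola} with $g=\nu$ to the potentials $u_{\mu,\nu}$ and $u_{\mu',\nu}$. This gives $\mu-\mu'=L_A(u_{\mu,\nu}-u_{\mu',\nu})$ for a random $A\in\mathcal A$. Thus
\begin{equation}\label{eq:M}
G(\mu)-G(\mu')=M(\mu-\mu'),
\end{equation}
where $M$ depends on $\mu,\mu',\P$ and belongs to the set $\MM$ of all averages $\int\Delta L_A^{-1}d\pi(A)$ over probability measures $\pi$ on $\mathcal A$. The following lemma is proved in Appendix \ref{app:M}.

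\begin{lemma}\label{lem:M}
The set $\MM$ is a norm-compact set of invertible operators on the mean-zero functions in $C^\eta$. In particular, $\|M\|$ and $\|M^{-1}\|$ are bounded on $\MM$ by a constant $C_1$.
\end{lemma}

In the rest of this proof, $\|\cdot\|$ is the $C^\eta$ norm. Set $C_2=2+2C_1(C_1+1)$, and choose $\zeta\in(0,1)$ with $C_1(4C_1^2+2)\zeta\le1/2$. Let $E_0\ge1$ bound the diameter of $\FF_\beta(L)$, and let $E_t=2^{-t}E_0$. Starting from $\mu_0=1$, we construct $\mu_t\in\FF_\beta(L)$ with $\|\mu_t-f\|\le E_t$.

Stage $t$ uses a dyadic $h\asymp R^{-1}E_t^{1/(\beta-\eta)}$, where $R$ is a large constant. We stop and return $\mu_t$ as soon as $h<h_{\min}$. There are $O(\log p)$ stages. If any stage is run, then $h_{\min}\le1$, and so $n\ge p^{2\beta\varepsilon}$.

\paragraph{Evaluating $G$.} Let $\mu\in\FF_\beta(L)$ satisfy $\|\mu-f\|\le C_2E_t$. We show that $n'\asymp n/\log p$ fresh subjects yield $\hat G(\mu)$ such that
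\begin{equation}\label{eq:oracle}
\|\hat G(\mu)-G(\mu)\|\le\zeta E_t
\end{equation}
with probability at least $1-p^{-D-1}$.

For large $R$, the function $P_h\mu$ belongs to $\GG$ and satisfies \eqref{eq:mu}. Interpolation between $C^\eta$ and $C^\beta$ gives $\|\mu-f\|_{C^{\eta_0}}\lesssim(Rh)^{\beta-\eta_0}$. By \eqref{eq:M} and (E),
\[
\|G(\mu)-P_hG(P_h\mu)\|\lesssim h^{\eta_0-\eta}\|\mu-f\|_{C^{\eta_0}}+\|\mu-P_h\mu\|\lesssim(R^{\eta-\eta_0}+R^{\eta-\beta})E_t,
\]
with constants independent of $R$. Fix $R$ so that this is at most $\zeta E_t/2$.

Next, compute the statistic $Z(x)$ for $P_h\mu$, for each fresh subject and each $x$ in a grid of mesh $ch$. Divide the subjects into $C\log p$ groups and take the median of the group means. By Theorem \ref{th:pot}, Chebyshev's inequality and a union bound, these medians estimate $P_hG(P_h\mu)$ on the whole grid with error $\la p^{-\varepsilon'}h^\beta$, with the required probability. Let $\hat G(\mu)$ be the mean-zero trigonometric polynomial with frequencies $|\xi|\le1/h$ that fits them best in maximum norm. For small $c$, Bernstein's inequality gives $\|\hat G(\mu)-P_hG(P_h\mu)\|\la p^{-\varepsilon'}h^\beta$. If $\eta$ is small compared with $\varepsilon'$, this is $o(E_t)$, and \eqref{eq:oracle} follows.

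\paragraph{One stage.} Fix a finite $\zeta$-net $M_1,\dots,M_N$ of $\MM$. Let $\mu^i$ be a point of $\FF_\beta(L)$ nearest to $\mu_t-M_i^{-1}\hat G(\mu_t)$. Taking a nearest point at most doubles the distance to $f$, so $\|\mu^i-f\|\le C_2E_t$ for every $i$. Write $G(\mu_t)=M(\mu_t-f)$. For an index with $\|M_i-M\|\le\zeta$, we have $\|\mu^i-f\|\le4C_1\zeta E_t$.

Evaluate each $\hat G(\mu^i)$ with fresh subjects, and let $\mu_{t+1}$ be the candidate with the smallest $\|\hat G(\mu^i)\|$. By \eqref{eq:M} and \eqref{eq:oracle},
\[
\|\mu_{t+1}-f\|\le C_1\|G(\mu_{t+1})\|\le C_1(4C_1^2+2)\zeta E_t\le E_{t+1}.
\]
All evaluations succeed with probability at least $1-p^{-D}$. The final error is then $\lesssim h_{\min}^{\beta-\eta}\le p^{\beta\varepsilon+\eta}r_{n,p}$. Since $\varepsilon$ and $\eta$ can be arbitrarily small, (i) follows. \qed

\subsection{Data-driven choice of the regularization}

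Lepski's principle \cite{Le} removes the need to know $\beta$.

\begin{cor}
Fix $d,\alpha,L,\Gamma,\varepsilon,D$ as in Theorem \ref{th:main}, and a compact interval $\mathcal I\subset(1,\infty)$. There is a single estimator that satisfies the error bound of Theorem \ref{th:main}(i) for every non-integer $\beta\in\mathcal I$.
\end{cor}

\begin{proof}
The exponent $\rho$ is jointly continuous in $(\beta,\gamma)$. Indeed, when the term $k=j+1$ enters at $\beta=j\alpha$, we have $\kappa_{j+1}=\kappa_j+(2\alpha+d)/(\alpha+1)$. So $h_{j+1}$ then lies between $h_j$ and $\delta$.

Take a fine finite grid of non-integers $1<\beta_1<\dots<\beta_m$ spanning $\mathcal I$. If $\beta_j\le\beta$, then $\PP_{\alpha,\beta}(L)\subset\PP_{\alpha,\beta_j}(CL)$. Let $B_j$ be the sup-norm confidence ball given by (i) for the latter class, with $\varepsilon/2$ and $D+1$. Return a point of $B_1\cap\dots\cap B_j$, for the largest $j$ such that this set is nonempty. With probability at least $1-p^{-D}$, every $B_j$ with $\beta_j\le\beta$ contains $f$, and hence also the returned point. By continuity of $\rho$, the last of these balls has diameter at most $p^\varepsilon r_{n,p}$ if the grid is fine enough.
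\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem \ref{th:main}(ii) term by term, using Le Cam's and Assouad's lemmas \cite{Ts}. It suffices to obtain each term up to a factor $p^{-C\varepsilon}$.

Two terms are classical. Taking $u=0$ gives density estimation from $np$ observations, whose $L^1$ risk is $\gtrsim h_1^\beta$. Next, let $f_t=(\id+t\nabla\psi)_\#1$ for a small, smooth, nonconstant $\psi$. The law with weight $1-t$ at $f_0$ and weight $t$ at $f_1$ belongs to the model and has barycenter $f_t$. Integration against $\psi$ shows that $\|f_t-f_{t'}\|_1\gtrsim|t-t'|$. The choice $t=1/2$, $t'=1/2+1/(4\sqrt n)$ gives the term $n^{-1/2}$.

For the other terms, we let each subject produce a Poisson process of intensity $2p\nu_i$. This is legitimate because every subject then has at least $p$ points, except with probability at most $ne^{-cp}$. Given $\nu_i$, the data in disjoint cells are independent. On any cell, let $\Lambda_g$ be the likelihood ratio of the intensity $2pg$ with respect to a reference intensity $2pg_0$. Under the reference law,
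\begin{equation}\label{eq:gram}
\E\Lambda_g\Lambda_{g'}=\exp\Big(2p\int\frac{(g-g_0)(g'-g_0)}{g_0}\Big).
\end{equation}
From now on, $\psi$ is a fixed smooth function, compactly supported in $(-\frac12,\frac12)^d$, with $\psi(y)=y_1$ on $[-\frac14,\frac14]^d$.

\subsection{The resolution limit \texorpdfstring{$\delta$}{delta}}

Put $h=p^{-\varepsilon}\delta$ and fix a large integer $m$. Partition the torus into cubes of side $\ell_0$. The following construction is carried out independently in each cube, in coordinates centered there.

Let $\chi_0\ne0$ be smooth and supported in $[-\frac18,\frac18]^d$. For a small $c>0$, set
\[
w_\theta(x)=c\,h^{\beta+1}\partial_1\big[\chi_0((x-\theta e_1)/\ell_0)\sin(\pi x_1/h)\big].
\]
The two barycenters are $f_\pm=1\pm w_0$. They belong to $\FF_\beta(2)$, and $\|f_+-f_-\|_1\asymp h^\beta$.

The deformation has potential $\theta\ell_0\psi(x/\ell_0)$, up to an additive constant, with $\theta=jh$. The integer $j\in[-m,m]$ has probability $2^{1-2m}\binom{2m}{m+j}$. It is restricted to even values under $f_+$ and to odd values under $f_-$. Both laws are symmetric, and the potentials have $C^{\alpha+2}$ norm $O(h/\delta)$. So both populations belong to the model.

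Let $g_\theta$ be the image of the uniform density under the deformation. On the support of $w_0$, the deformation is the translation by $\theta e_1$. Moreover $w_0(\cdot-jhe_1)=(-1)^jw_{jh}$. Hence the subject density is $\nu_\theta=g_\theta+w_\theta$ under \emph{both} hypotheses, and only the law of $\theta$ differs.

For real $|\theta|\le\delta$ and $i\ge1$, we have $\|\partial_\theta^i\nu_\theta\|_\infty\lesssim\ell_0^{-i}$. Therefore $\|\partial_\theta^i(\nu_\theta-\nu_0)\|_\infty\lesssim\ell_0^\alpha\delta^{-i}$ for all $i\ge0$. Use \eqref{eq:gram} with reference $\nu_0$. Since $p\ell_0^{2\alpha+d}\asymp1$, the derivatives of order $i$ of $\E\Lambda_{\nu_\theta}\Lambda_{\nu_{\theta'}}$ in $(\theta,\theta')$ are $O(\delta^{-i})$.

The difference of the two mixture likelihoods is a constant multiple of the finite difference of $\Lambda_{\nu_\theta}$ of order $2m$ and step $h$. Its squared $L^2$ norm is thus $O((h/\delta)^{4m})$. Summing over cubes and subjects, the total variation distance between the two experiments is $O(n\ell_0^{-d}p^{-2m\varepsilon})$. This tends to zero if $m$ is large enough. The risk is therefore $\gtrsim p^{-\beta\varepsilon}\delta^\beta$.

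\subsection{Interactions of order \texorpdfstring{$k$}{k}}\label{sec:k}

It remains to treat the case $h_*=h_k$ with $2\le k\le K$. In particular $\beta>\alpha$. Put $h=h_k$ and $a=p^{-\varepsilon}h^\beta$. We write $H$ for the Hellinger distance.

\paragraph{One cell.} Fix a nonzero function $\varpi\ge0$ in $C_c^\infty(0,1)$. For small $t$, consider the increasing radial map from Lebesgue measure to the density $1+t\varpi'((4|y|)^d)$. It has the form $\id+\nabla U_t$, where $U_t$ is supported in $\{|y|\le1/4\}$, is smooth in $(t,y)$, and vanishes for $t=0$. In the variable $z=(4|y|)^d$, the map is the inverse of $z\mapsto z+t\varpi(z)$. Starting from $\int U_t=-d^{-1}\int y\cdot\nabla U_t$, a change of variable and an integration by parts give
\[
\int U_t=c\int_0^1\big[(z+t\varpi(z))^{1+1/d}-z^{1+1/d}\big]z^{1/d-1}dz,\qquad c>0.
\]
Since $d\ge2$, the exponent $1+1/d$ is not an integer. So \emph{every derivative of $t\mapsto\int U_t$ of positive order is nonzero at $0$}.

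Fix an integer $r\ge1$. A cubic cell of side $\ell$ and center $x_c$ has $2r+2$ states $(\pm,i)$, $0\le i\le r$. The state $(\pm,i)$ has potential $\pm\ell^2U_{i\ell^\alpha}((x-x_c)/\ell)$. For small $|\tau|$, let $\pi_\tau$ be the uniform law on the states, with $\tau(-1)^{r-i}\binom ri$ added to the weight of $(+,i)$. The mean potential under $\pi_\tau$ is $\tau V_c$, where $V_c$ is a finite difference of order $r$. Hence
\begin{equation}\label{eq:V}
\|V_c\|_\infty+\ell\|\nabla V_c\|_\infty\lesssim\ell^{r\alpha+2},\qquad\Big|\int V_c\Big|\asymp\ell^{r\alpha+2+d}.
\end{equation}
Deform the uniform density by a potential drawn from $\pi_\tau$. The data in the cell then have a law of the form $m_0+\tau m_1$. If $\lambda=p\ell^{2\alpha+d}\lesssim1$, then
\begin{equation}\label{eq:chi}
\int m_1^2/m_0\lesssim\lambda^r .
\end{equation}
Indeed, $m_0$ is at least $1/(2r+2)$ times the law for the uniform density. With this reference, \eqref{eq:gram} equals $e^{C\lambda ij}$ for the states $(+,i)$ and $(+,j)$. The finite differences in $i$ and $j$ annihilate the terms of degree less than $r$ in the exponential series. It follows from \eqref{eq:chi} that $H^2(m_0+\tau m_1,m_0-\tau m_1)\lesssim\tau^2\lambda^r$.

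Now partition the torus into blocks $B$ of side $4h$, and give each block a sign $s_B$.

\paragraph{First case: $k\alpha\le\beta$.} Take $r=k$. Let $\ell=h^{(\beta+2)/(k\alpha+2)}$ if $(k-1)d>4$, and $\ell=h$ otherwise. Put $\tau=ah^2\ell^{-k\alpha-2}\lesssim p^{-\varepsilon}$. Tile the central cube of side $h$ of each block by cells of side $\ell$. Draw their states independently from $\pi_{s_B\tau}$, and let $\nu$ be the resulting image of the uniform density.

By the definition of $\kappa_k$, we have $np^kh^{2\beta+4+d}\ell^{(k-1)d-4}\asymp1$. Since $h\ge h_1$, we also have $nph^{2\beta+d}\gtrsim1$. Dividing gives $(p\ell^d)^{k-1}\lesssim(\ell/h)^4\lesssim1$, so $\lambda\lesssim1$. Flipping one sign therefore changes the law of all the data by
\[
H^2\lesssim n(h/\ell)^d\tau^2\lambda^k\asymp p^{-2\varepsilon}.
\]
The mean potential is $\sum_Bs_BW_B$, where $W_B=\tau\sum_{c\subset B}V_c$. By \eqref{eq:V}, $\|W_B\|_1\asymp|\int W_B|\asymp ah^{d+2}$. In this case we set $\ell'=\ell$.

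\paragraph{Second case: $(k-1)\alpha<\beta<k\alpha$.} Take $r=k-1$, $\ell=h$ and $\tau=p^{-\varepsilon}$. Define $\ell'$ and $\varrho$ by $\varrho=(\ell')^{\alpha+1}=h^{1+\beta-r\alpha}$. Then $\varrho\ll h\ll\ell'\ll1$. Since $\kappa_k\le2\beta+kd$ and $h\ge h_1$, we have $ph^d\lesssim1$, so again $\lambda\lesssim1$.

Partition the torus into large cubes of side $\ell'$. In each of them, draw an independent fair sign $\theta$ and first apply the deformation with potential $\theta\varrho\ell'\psi(x/\ell')$, in centered coordinates. Retain only the blocks in the central cube of side $\ell'/4$. Near these blocks, the first deformation is the translation by $\theta\varrho e_1$. Put one cell at the center of each retained block. Given the signs $\theta$, draw the states of the cells independently from $\pi_{\theta s_B\tau}$, and apply the corresponding deformations second. Let $\nu$ be the resulting image of the uniform density.

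The composed map is a gradient. Its potential is the first potential plus the cell potentials evaluated at $x+\theta\varrho e_1$. The mean potential is therefore $\sum_Bs_BW_B$, where
\[
W_B=\tfrac\tau2\,[V_c(\cdot+\varrho e_1)-V_c(\cdot-\varrho e_1)].
\]
By \eqref{eq:V}, $\|W_B\|_1\lesssim ah^{d+2}$, $\int W_B=0$ and $|\int x_1W_B|\asymp ah^{d+3}$.

Fix a retained block $B$. Let $R_\theta$ be the conditional law, given $\theta$, of the data in its large cube outside its cell. By conditional independence,
\[
H^2(R_+,R_-)\lesssim p(\ell')^{2\alpha+d}+(\ell'/h)^d\lambda^r\lesssim p(\ell')^{2\alpha+d}.
\]
The data in the whole large cube have law
\[
m_0\otimes\frac{R_++R_-}2+s_B\tau\,m_1\otimes\frac{R_+-R_-}2 .
\]
We use \eqref{eq:chi} and the bound $\int(R_+-R_-)^2/(R_++R_-)\lesssim H^2(R_+,R_-)$. They show that flipping $s_B$ changes the law of all the data by
\[
H^2\lesssim n\tau^2\lambda^rp(\ell')^{2\alpha+d}\asymp p^{-2\varepsilon}np^kh^{(2\alpha+d)(\beta+k)/(\alpha+1)}\asymp p^{-2\varepsilon}.
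\]
The last step holds because the exponent of $h$ equals $\kappa_k$.

\paragraph{Smoothing the barycenter.} The barycenters of these populations need not be bounded in $C^\beta$. To correct this, translate each subject by an independent vector of density $J_h=h^{-d}J(\cdot/h)$, where $J$ is smooth and supported in the unit ball. This is a randomization of the data, so it does not increase Hellinger distances. Let $\P_s$ be the resulting population, and put $G_B=\Delta(J_h*W_B)$.

In both cases there are $\asymp h^{-d}$ blocks in use, $G_B$ is supported in $B$, and
\begin{equation}\label{eq:GB}
\|G_B\|_\infty+h\|\nabla G_B\|_\infty\lesssim a,\qquad\|G_B\|_1\gtrsim ah^d.
\end{equation}
The upper bound follows from the bound on $\|W_B\|_1$. For the lower bound, use coordinates centered in $B$, and integrate $G_B$ against $|x|^2$ in the first case and against $x_1^3$ in the second. The following lemma is proved in Appendix \ref{app:smooth}.

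\begin{lemma}\label{lem:smooth}
For large $p$, every $\P_s$ belongs to $\PP_{\alpha,\beta}(L_0)$, where $L_0=L_0(d,\alpha,\beta)$. Its barycenter satisfies $\|f_s-1+\sum_Bs_BG_B\|_\infty=o(a)$, uniformly in $s$.
\end{lemma}

Flipping one sign changes the law of the data by $o(1)$ in total variation. By Assouad's lemma and \eqref{eq:GB}, the $L^1$ risk for estimating $\sum_Bs_BG_B$ is $\gtrsim a$. By Lemma \ref{lem:smooth}, the same holds for $f_s$. Since $a=p^{-\varepsilon}h_k^\beta$, the proof of Theorem \ref{th:main} is complete. \qed

\section{Conclusion and perspectives}\label{sec:concl}

The minimax exponent of density registration depends on both smoothness indices. When the barycenter is the smoother object, it involves interactions of order up to $\lceil\beta/\alpha\rceil$ between points of the same subject.

Our bounds do not identify the factors $p^{o(1)}$. They do not cover domains with a boundary, smoothness at most one, or $n$ superpolynomial in $p$, and we have not proved adaptation to $\alpha$. The estimator is designed to establish the rate, and we make no claim about its computational cost. A practical procedure with the same accuracy, possibly a corrected Sinkhorn barycenter, would be of interest.

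\appendix

\section{Registration of one subject -- Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

The quantity $p\ell_0^d$ is a positive power of $p$. By Bernstein's deviation inequality and a union bound over grids,
\begin{equation}\label{eq:conc}
\|Q_\ell(\hat\nu_0-\nu)\|_\infty\lesssim(\log p)(p\ell^d)^{-1/2}\quad\text{for all }\ell\ge\ell_0/2,
\end{equation}
outside an event whose probability is smaller than any power of $1/p$. Under \eqref{eq:conc}, we construct a density $\tilde\nu$ such that
\begin{equation}\label{eq:high}
\|Q_\ell(\nu-\tilde\nu)\|_\infty\la\ell^\alpha+\ell^\beta\min(1,h/\ell)\quad\text{for }\ell\le\ell_0.
\end{equation}
If $\alpha\le\beta$, then $\nu$ is bounded in $C^\alpha$, and $\tilde\nu=1$ will do.

Suppose that $\beta<\alpha$, and let $T=\id+\nabla u$. Choose $\hat T\in\id+\nabla\UU_\alpha(L)$ minimizing
\[
\|\nabla\Delta^{-1}P_{\ell_0}(\hat T_\#\mu-\hat\nu_0)\|_{C^\eta},
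\]
and put $\tilde\nu=\hat T_\#\mu$. By \eqref{eq:mu}, \eqref{eq:conc} and $d\ge2$, the value of the criterion at $T$ is $\la h^\beta+\delta\lesssim h$. So $z=T_\#\mu-\hat T_\#\mu$ satisfies $\|\nabla\Delta^{-1}P_{\ell_0}z\|_{C^\eta}\la h$.

The field $V=T^{-1}-\hat T^{-1}$ is the gradient of a periodic function and is bounded in $C^{\alpha+1}$. By \eqref{eq:piola}, $z=\dv(AV)$, where $A\in\mathcal A$ is bounded in $C^\beta$. Since $Q_\ell(P_{16\ell}A\cdot P_{16\ell}V)=0$, we have
\begin{equation}\label{eq:AV}
\|Q_\ell(AV)\|_\infty\lesssim\ell^{\alpha+1}+\ell^\beta\|V\|_\infty\quad\text{for }\ell\le\ell_0 .
\end{equation}
Summing over these scales and applying (E) gives
\[
\|V\|_\infty\lesssim\|\nabla\Delta^{-1}z\|_{C^\eta}\la h+\delta+\ell_0^\beta\|V\|_\infty .
\]
For small $\eta$ the last term can be absorbed, so $\|V\|_\infty\la h$. Then \eqref{eq:AV} yields $\|Q_\ell z\|_\infty\la\ell^\alpha+h\ell^{\beta-1}$. Moreover $\|T_\#(f-\mu)\|_\infty\la h^\beta$, which is at most $h\ell^{\beta-1}$ for $\ell\ge h$. This proves \eqref{eq:high} for $\ell\ge h$. For $\ell<h$, it holds because $\nu-\tilde\nu$ is bounded in $C^\beta$.

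In both cases, set $g=P_{\ell_0}\hat\nu_0+(I-P_{\ell_0})\tilde\nu$. For $\ell\le\ell_0$, the function $Q_\ell w$ satisfies the bound \eqref{eq:high}. Hence
\[
\max(1,\ell/h)\|Q_\ell w\|_\infty\la\max(\ell^\alpha,\ell^{\alpha+1}/h,\ell^\beta)\lesssim\min\{b(\ell),p^{-\varepsilon_1}\}.
\]
For $\ell\ge2\ell_0$, the left side is $\la\sigma(\ell)$ by \eqref{eq:conc}. In this range $\sigma(\ell)\lesssim\ell^\alpha\max(1,\ell/h)$ and $\sigma(\ell)\le\sigma(\ell_0)\lesssim p^{-\varepsilon_1}$. Summing over the scales gives $\|w\|_Y\la p^{-\varepsilon_1}$ and $\|w\|_{C^{1+\eta_0}}\la\ell_0^{\min(\alpha,\beta)-1-\eta_0}$. For small $\eta$ the latter norm tends to zero, so $g\in\GG$. \qed

\section{Analyticity of the potential -- Proof of Lemma \ref{lem:hol}}\label{app:hol}

We solve for the map from $g+w$ to $\mu$, so that the unknown is composed only with entire functions. Let $v_0=u_{g,\mu}$ and $S_0=\id+\nabla v_0$. On complex functions of mean zero, use the norm $\|v\|_X=\|v\|_{C^{2+\eta}}+h^{-1}\|\nabla v\|_{C^\eta}$. Put
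\[
\Phi(v)=\mu(S)\det DS-g,\qquad S=S_0+\nabla v .
\]
The map $\Phi:X\to Y$ is holomorphic, and $\Phi(0)=0$.

A trigonometric polynomial with frequencies at most $1/h$ is bounded on the strip $|\operatorname{Im}z|\le h$ by a constant times its sup norm on $\R^d$. So $\mu$ and $\nabla\mu$ are bounded on this strip. For $\|v\|_X\le1$, it follows that $\|\Phi(v)\|_{C^\eta}\lesssim1$. By \eqref{eq:piola}, we also have $\Phi(v)=\dv(A\nabla v)$ with $\|A\nabla v\|_{C^\eta}\lesssim h$. Thus $\|\Phi(v)\|_Y\lesssim1$ on the unit ball of $X$. The derivative of $\Phi$ is
\begin{equation}\label{eq:Lv}
D\Phi(v)\phi=\dv(\mu(S)\adj DS\,\nabla\phi)=\mu(S)\adj DS:D^2\phi+\det DS\ \nabla\mu(S)\cdot\nabla\phi .
\end{equation}
By (R) and the two H\"older estimates in (E), the inverse $D\Phi(0)^{-1}:Y\to X$ is bounded uniformly in $h$. Cauchy's estimates bound $D^2\Phi$ on the ball of radius $1/2$. The inverse function theorem therefore gives a holomorphic inverse $v(w)$ on a ball $\|w\|_Y<c$, with $\|v(w)\|_X\lesssim\|w\|_Y$.

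For real $w$, the function $v(w)$ is real and $DS$ is positive definite. So $S$ is the optimal map from $g+w$ to $\mu$. Write $\bar v=v_0+v(w)$. By Legendre duality, $u_{\mu,g+w}\circ S=-\bar v-|\nabla\bar v|^2/2$ up to an additive constant. Let $\mathcal K$ be the kernel of $P_h$ centered at $x$. Then
\[
F(w)=\int\Delta\mathcal K\ u_{\mu,g+w}=-\int\Delta\mathcal K(S)\det DS\ \big(\bar v+|\nabla\bar v|^2/2\big),
\]
and the right side is holomorphic in $w$.

For real $w$, the variation of a Legendre transform at $S(y)$ is minus the variation of $\bar v$ at $y$. The operator \eqref{eq:Lv} is symmetric for the bilinear pairing $\int\phi\phi'$. Hence $DF(w)[w']=\int\varphi_ww'$, where
\[
-D\Phi(v(w))\varphi_w=\Delta\mathcal K(S)\det DS=\dv(\adj DS\ \nabla\mathcal K(S)).
\]
This formula extends to complex $w$ by analytic continuation.

The coefficients in both forms of \eqref{eq:Lv} are bounded holomorphic functions of $w$ with values in $L^\infty$. They therefore differ from their values at $0$ by $O(\|w\|_Y)$. After decreasing $c$, a Neumann series shows that both Sobolev estimates in (E) hold for $D\Phi(v(w))$, with $q=1+\eta$ and with $q=2$.

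Finally, $\mathcal K$ is the periodization of a rescaled entire function that decays rapidly on horizontal strips. Since $|S-S_0|\le h$,
\[
|\nabla^j\mathcal K(S(y))|\lesssim h^{-j-d}\big(1+\operatorname{dist}(S_0(y),x)/h\big)^{-d-1}.
\]
The map $S_0$ is bi-Lipschitz, so $\|\varphi_w\|_{W^{j,q}}\lesssim h^{-j-d(1-1/q)}$ for $j=1,2$. The two choices of $q$ give \eqref{eq:phi}. \qed

\section{Optimization over the scales -- Proof of Lemma \ref{lem:opt}}\label{app:opt}

Put $N_j=p^{-j/2}h^{\beta-\kappa_j/2}$. The inequality $h>h_j$ is equivalent to $N_j<\sqrt n\,h^\beta$. It therefore suffices to show that $\Sig\ge h^\beta$ implies $\Noi\le\max_{j\le K}N_j$. We do this by induction on the length $k$ of the tuple.

Note that $N_1=\sigma(h)$, and that $N_j=N_1^jh^{-(\beta-j\alpha)c_j/2}$ for $j\ge2$. The function $\sigma$ is nonincreasing, and $\sigma(\ell_0)=\max(\ell_0^\alpha,\delta/h)<1$. Order the scales so that $\ell_1\le\dots\le\ell_k$. For $k=1$ we have $\Noi\le N_1$. If $k\ge2$ and $\sigma(\ell_k)\le1$, deleting $\ell_k$ decreases neither $\Sig$ nor $\Noi$, and the induction hypothesis applies. So we may assume that $k\ge2$, and that $\sigma(\ell_i)>1$ for all $i$. Then $\ell_i<\ell_0$ and $b(\ell_i)<1$ for all $i$.

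\paragraph{The case $\beta\le\alpha$.} If $\ell_1\le h$, then $\Sig\le h^\beta b(\ell_2)<h^\beta$, which is excluded. So all the scales lie in $[h,\ell_0]$, and $N_1>1$. On this interval,
\[
\frac{\log\sigma(\ell)}{\log N_1}\le\frac{\log(1/b(\ell))}{\beta\log(1/h)}.
\]
Indeed, as functions of $\log\ell$, the left side is affine and the right side is concave. Both equal $1$ at $h$, and at $\ell_0$ the left side is negative while the right side is positive. Summing over $i$ gives $\Noi\le N_1$.

\paragraph{The case $\beta>\alpha$ with $\ell_1\ge h$.} Put $\Theta=\prod_i(h/\ell_i)\le1$. Then $\Sig=h^{k\alpha}\Theta^{-\alpha-1}$ and $\Noi=N_1^k\Theta^{(d-2)/2}$. If $k\alpha\le\beta$, then $\Noi\le N_1^k\le N_k$. Otherwise $k\ge K$, and the constraint $\Sig\ge h^\beta$ gives
\[
\Noi\le N_1^k\,h^{\frac{(k\alpha-\beta)(d-2)}{2(\alpha+1)}}=N_K\,(\delta/h)^{\frac{(k-K)(2\alpha+d)}{2(\alpha+1)}}\le N_K.
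\]

\paragraph{The case $\beta>\alpha$ with $\ell_1<h$.} Raising $\ell_1$ to $\min(\ell_2,h)$ increases both $\Sig$ and $\Noi$. In view of the previous case, we may assume that $\ell_1=\ell_2=\ell\le h$. Use the $k-1$ coordinates $\log\ell$ and $y_i=\log(1/b(\ell_i))$, $3\le i\le k$. The constraints
\[
\ell\le\min(h,\ell_0),\qquad\ell\le\ell_i\le\ell_0,\qquad\Sig\ge h^\beta
\]
are linear in these coordinates and define a compact polytope. The function $\log\sigma(\ell_i)$ is convex in $y_i$, with successive slopes $(d-2)/(2\alpha+2)$ and $d/(2\alpha)$. So $\log\Noi$ is convex on the polytope and is maximal at a vertex.

If some scale equals $\ell_0$ at this vertex, we delete it and use the induction hypothesis. If $\ell=h$, we are in the previous case. Otherwise the remaining $k-1$ constraints must all be tight. All the scales then equal $\ell$, and $\ell^{k\alpha+2}=h^{\beta+2}$. Since $\ell<h$, this forces $k\alpha<\beta$. Finally,
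\[
\Noi=N_1^k(h/\ell)^{((k-1)d-4)/2}\le N_k .
\]
This completes the induction. \qed

\section{Invertibility of the averaged operator -- Proof of Lemma \ref{lem:M}}\label{app:M}

The set $\mathcal A$ is compact in $C^{1+\eta}$, and $A\mapsto\Delta L_A^{-1}$ is norm-continuous by (E). Hence $\MM$ is compact. It is also convex and contains the identity. By the method of continuity, it suffices to prove that $\|e\|_{C^\eta}\lesssim\|Me\|_{C^\eta}$, uniformly on $\MM$.

Let $v_A=L_A^{-1}e$ and $\bar v=\int v_A\,d\pi(A)$, so that $Me=\Delta\bar v$. We have
\[
-\int e\,\bar v=\iint A\nabla v_A\cdot\nabla v_A\,dx\,d\pi(A)\gtrsim\|e\|_{H^{-1}}^2,
\]
and therefore $\|e\|_{H^{-1}}\lesssim\|\nabla\bar v\|_2\lesssim\|Me\|_{C^\eta}$.

We now freeze the coefficients. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(x_0,r)$ and supported in $B(x_0,2r)$. Then $A(x_0):D^2(\vartheta v_A)=\vartheta e+z_A$, where the H\"older seminorm of $z_A$ satisfies
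\[
[z_A]_\eta\le Cr\|v_A\|_{C^{2+\eta}}+C_r\|v_A\|_{C^2}\le C'r\|e\|_{C^\eta}+C_r'\|e\|_{H^{-1}}.
\]
The last step uses (E) and interpolation of $C^2$ between $C^{2+\eta}$ and $H^1$.

Put $m_A(\xi)=|\xi|^2/(A(x_0)\xi\cdot\xi)$ for $\xi\ne0$, and $\bar m=\int m_A\,d\pi$. Modulo constants, $\Delta(\vartheta v_A)=m_A(D)(\vartheta e+z_A)$. Averaging gives
\[
\bar m(D)(\vartheta e)=\Delta(\vartheta\bar v)-\int m_A(D)z_A\,d\pi(A).
\]
The symbols $m_A$ and $1/\bar m$ are homogeneous of degree zero and uniformly smooth on the sphere. They thus act boundedly on $C^\eta$ modulo constants, and
\[
[\vartheta e]_\eta\le C_r\|Me\|_{C^\eta}+Cr\|e\|_{C^\eta}.
\]
Since $|e(x_0)|\le(2r)^\eta[\vartheta e]_\eta$, we have $\|e\|_{C^\eta}\le C\sup_{x_0}[\vartheta e]_\eta$ with $C$ independent of $r$. Choosing $r$ small concludes the proof. \qed

\section{Smoothness of the barycenters \texorpdfstring{$f_s$}{fs} -- Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

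Let $\nu$ be the random density of Section \ref{sec:k} before translation, and let $\eta\le\eta_0$ be small. By construction,
\[
\|\nu-1\|_{C^j}\le C_j\big(\ell^{\alpha-j}+(\ell')^{\alpha-j}\big)\quad\text{for every real }j\ge0 .
\]
In particular $\nu\in\FF_\alpha(C)$, where $C=C(d,\alpha,\beta)$. Also $\|\nu\|_{C^{j+\eta}}\lesssim\ell^{1-j}$ for integers $j\ge1$, and $\|\nu-1\|_{C^{1+\eta}}+\ell\lesssim p^{-c}$ for some $c>0$ independent of $\eta$. Only the cell potentials contribute to $\E u_{1,\nu}$, so $\|\Delta\E u_{1,\nu}\|_{C^\eta}\lesssim\ell^{\alpha-\eta}\le\ell$.

Consider the map $u\mapsto\nu(\id+\nabla u)\det(I+D^2u)-1$. It is smooth from a fixed neighborhood of $0$ in $C^{2+\eta}$ to $C^\eta$, all functions having mean zero. Its first derivative is $\Delta+O(p^{-c}+\|u\|_{C^{2+\eta}})$, and its derivative of order $j\ge1$ is $O(\ell^{1-j})$. By the inverse function theorem, its inverse $e\mapsto u_{1+e,\nu}$ is defined on the ball $\|e\|_{C^\eta}\le C_0\ell$, for any fixed $C_0$, and has size $O(p^{-c})$. Rescaling both variables by $\ell$ shows that the derivative of order $j$ of the inverse is also $O(\ell^{1-j})$.

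Hence $N_\nu(e)=e-\Delta u_{1+e,\nu}$ has first derivative $O(p^{-c})$, and derivatives $O(\ell^{1-j})$ of order $j\ge2$. For large $C_0$, the map $\E N_\nu$ sends the ball into the concentric ball of half the radius. All of this also holds for the translates $\nu(\cdot-z)$. Define
\[
\mathcal N(y,e)=\int J_h(z-y)\,\E N_{\nu(\cdot-z)}(e)\,dz .
\]
For each $y$, this is a contraction of the ball with constant $O(p^{-c})$. Let $e$ be the fixed point for $y=0$, and put $f_s=1+e$. The fixed point equation says that $u_{f_s,\cdot}$ has mean zero under $\P_s$.

We have $\mathcal N(0,0)=-\sum_Bs_BG_B$. The contraction property and \eqref{eq:GB} give
\[
\Big\|e+\sum_Bs_BG_B\Big\|_{C^\eta}\lesssim p^{-c}h^{-\eta}a=o(a)
\]
for small $\eta$. This is the second assertion of the lemma. It also shows that $\|e\|_\infty\lesssim a$.

By translation equivariance, the fixed point of $\mathcal N(y,\cdot)$ is $e(\cdot-y)$. The rescaled map $(y,e')\mapsto\ell^{-1}\mathcal N(hy,\ell e')$ has bounded derivatives of every order, because the derivatives in $y$ fall on $J_h$. By the implicit function theorem, $y\mapsto e(\cdot-y)$ is smooth with values in $C^\eta$, and its derivatives of order $j$ are $O(\ell h^{-j})$. Thus $\|e\|_{C^j}\le C_jh^{-j}$ for every integer $j$. Interpolation gives
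\[
\|e\|_{C^\beta}\lesssim a^{1-\beta/j}h^{-\beta}=p^{-\varepsilon}a^{-\beta/j}.
\]
This tends to zero for a large fixed $j$, because $a$ is at least a fixed power of $1/p$.

So $f_s\in\FF_\beta(2)$ for large $p$. Since $\beta>\alpha$, fact (R) shows that the potentials from $f_s$ to the subject densities belong to $\UU_\alpha(L_0)$, where $L_0=L_0(d,\alpha,\beta)$. They have mean zero under $\P_s$. Therefore $\P_s\in\PP_{\alpha,\beta}(L_0)$, with barycenter $f_s$. \qed

\end{document}
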